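# A short convergence proof for parameter identification with flux cost functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Haslinger, Blaheta and Mäkinen studied the identification of a piecewise constant permeability, with known interfaces and prescribed positive bounds, from boundary fluxes. For plane polygonal domains, regular triangulations consistent with the geometry, and Dirichlet data given by an $H^2$ function, they proved that optimal pairs of the piecewise linear discretization converge strongly, along subsequences, to optimal pairs of the continuous problem. We give a simpler proof under the same assumptions. A one-line energy estimate yields strong convergence of the states directly, without a priori bounds or weak limits. It also yields the existence of continuous and discrete minimizers. The required density property for mixed boundary conditions is proved by a cut-off and a truncation.

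*Keywords:* coefficient identification, flux cost functionals, finite element convergence, mixed boundary conditions

*2020 MSC:* 49J20, 49M25, 65N21, 65N30

## 1. Introduction

The permeabilities of the components of a geocomposite can seldom be measured one by one. It is easier to impose pressures on several parts of the surface of a sample and to record the flow through each part. If the interfaces between the components are known, fitting the Darcy model $-\operatorname{div}(k\nabla u)=f$ to these records is an optimal control problem with finitely many parameters. Computations replace the model by a finite element approximation, so one has to know that the computed minimizers approach true ones.

Haslinger, Blaheta and Mäkinen established this in [8, Theorem 4.2]. The main difficulty is to obtain strong convergence of the states when the coefficient and the mesh vary simultaneously and no additional regularity of the solution is assumed. Their argument has the following steps:

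- the discrete states are bounded, and a weakly convergent subsequence is extracted;
- its limit is identified with the help of Doktor's density theorem [2];
- uniqueness gives convergence of the whole sequence;
- weak convergence is improved to strong convergence by a standard argument, which is omitted there.

More direct arguments are available for related problems. The closest one known to us is that of Gehre, Jin and Lu [4, Lemma 3.1] in impedance tomography. They test the equations with the difference between the discrete state and a projection of the exact state. They then estimate three remainder terms, using uniform bounds for the discrete states and, since their coefficients converge only in $L^r$, Meyers' gradient estimate. Harrach [7] treats piecewise constant coefficients, studying the dependence on the coefficient by differentiation and the discretization error for a fixed coefficient by Céa's lemma. To deduce convergence of minimizers along these lines, one adds an estimate of the dependence on the coefficient which is uniform in the mesh.

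We use the same kind of test function as [4], but estimate the norm of the test function itself. This computation is familiar from the first Strang lemma [1, Theorem 4.1.1]. We leave its right-hand side as a single difference of two vector fields. The discrete state does not occur in this difference, which tends to zero by inspection. Thus one inequality replaces the four steps above, and it needs neither the uniform bounds nor the higher integrability used in [4].

It remains to approximate functions vanishing on a part of the boundary by finite element functions vanishing there. This is usually deduced from the density theorem of [2], proved in detail in [3], or from the construction of Scott and Zhang [11]. For plane polygons, the case needed in [8], we give a short direct proof. It rests on the classical idea that finitely many points of the plane are negligible for $H^1$ (cf. [6]). The theorem and these basic devices are therefore known. Our contribution is a simpler complete proof, which quotes only the textbook facts stated in Sections 2 and 4.

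Section 2 introduces the identification problem. Section 3 contains the energy estimate and the existence result. The discretization is defined and the main theorem is proved in Section 4.

## 2. Formulation of the problem

We keep the setting of [8]. Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, partitioned into subdomains $\Omega_1,\dots,\Omega_q$. Let $\partial\Omega=\overline\Gamma_D\cup\overline\Gamma_N$ with disjoint non-empty parts $\Gamma_D$, $\Gamma_N$, where $\Gamma_D$ is made of boundary segments $\Gamma_1,\dots,\Gamma_m$ at positive distances from each other. We write $\|\cdot\|_s$ for the norm of $H^s(\Omega)$ and $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)$. Given $0<k_{\min}\le k_{\max}$, put

$$
\begin{aligned}
\mathcal U_{ad}&=\{k\in L^\infty(\Omega)\mid k_{\min}\le k\le k_{\max},\ k\text{ is constant on each }\Omega_i\},\\
V&=\{v\in H^1(\Omega)\mid v=0\text{ on }\Gamma_D\},\qquad
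a(k,u,v)=\int_\Omega k\nabla u\cdot\nabla v\,dx .
\end{aligned}
$$

The set $\mathcal U_{ad}$ is a closed box in a space of dimension $q$, hence compact in $L^\infty(\Omega)$. By the Friedrichs inequality there is $\alpha>0$ such that

$$
\alpha\|v\|_1^2\le k_{\min}\|\nabla v\|_0^2\le a(k,v,v)\qquad\forall v\in V,\ k\in\mathcal U_{ad}. \tag{2.1}
$$

Fix a source $f\in L^2(\Omega)$ and Dirichlet data $u_0\in H^1(\Omega)$. By the Lax–Milgram theorem, for each $k\in\mathcal U_{ad}$ the following state problem has exactly one solution:

$$
\begin{cases}\text{Find }u(k)\in u_0+V\text{ such that}\\ a(k,u(k),v)=(f,v)\quad\forall v\in V.\end{cases}\tag{$\mathcal P(k)$}
$$

Let $c_i\in\mathbb R$ be the flux measured on $\Gamma_i$. Fix functions $\varphi_i\in C^\infty(\overline\Omega)$ equal to $1$ on $\Gamma_i$ and to $0$ on $\Gamma_j$, $j\ne i$, for example those in [8, (3.6)]. Write $\varphi=(\varphi_1,\dots,\varphi_m)$ and $S_i=\Omega\cap\operatorname{supp}\varphi_i$. The cost functional [8, (3.12)] is $J(k)=F(k,u(k),\varphi)$, where

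$$
F(k,y,\psi)=\frac12\sum_{i=1}^m\left(\int_{S_i}(k\nabla y\cdot\nabla\psi_i-f\psi_i)\,dx-c_i\right)^2. \tag{2.2}
$$

For a regular state, Green's formula identifies the $i$-th integral in $J(k)$ with $\int_{\Gamma_i}k\,\partial u(k)/\partial n\,ds$. The integrals in (2.2) consist of bounded trilinear and linear forms, so

$$
F\text{ is continuous on }L^\infty(\Omega)\times H^1(\Omega)\times H^1(\Omega)^m. \tag{2.3}
$$

The optimal control problem is

$$
\begin{cases}\text{Find }k^*\in\mathcal U_{ad}\text{ such that}\\ J(k^*)\le J(k)\quad\forall k\in\mathcal U_{ad}.\end{cases}\tag{$\mathbb P$}
$$

If $k^*$ is a solution, we call $(u(k^*),k^*)$ an optimal pair of $(\mathbb P)$.

## 3. Existence result by means of an energy estimate

All convergence statements about states will come from the next lemma.

**Lemma 3.1.** *Let $k_n\to k$ in $L^\infty(\Omega)$, with $k_n,k\in\mathcal U_{ad}$, and let $w_n\to y$ in $H^1(\Omega)$. Suppose that the functions $y_n\in H^1(\Omega)$ satisfy*

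$$
e_n:=y_n-w_n\in V,\qquad a(k_n,y_n,e_n)=a(k,y,e_n). \tag{3.1}
$$

*Then $y_n\to y$ in $H^1(\Omega)$.*

*Proof.* By (2.1) and (3.1),

$$
\alpha\|e_n\|_1^2\le a(k_n,e_n,e_n)=\int_\Omega(k\nabla y-k_n\nabla w_n)\cdot\nabla e_n\,dx\le\|k\nabla y-k_n\nabla w_n\|_0\,\|e_n\|_1. \tag{3.2}
$$

Since $k_n\nabla w_n\to k\nabla y$ in $L^2(\Omega)^2$, we get $e_n\to0$ and $y_n=w_n+e_n\to y$. □

**Theorem 3.1.** *The minimum in $(\mathbb P)$ is attained.*

*Proof.* Let $k_n\to k$ in $\mathcal U_{ad}$, and take $y_n=u(k_n)$, $w_n=y=u(k)$. Then $e_n\in V$, and both sides of the equation in (3.1) equal $(f,e_n)$. Hence $u(k_n)\to u(k)$. By (2.3), $J$ is continuous on the compact set $\mathcal U_{ad}$. □

**Remark 3.1.** Higher integrability is unnecessary even for the weaker convergence of coefficients considered in [4]. Indeed, let $k_n$ be arbitrary measurable functions with values in $[k_{\min},k_{\max}]$, converging to $k$ in $L^1(\Omega)$. Then (3.2) is unchanged, and

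$$
\|k\nabla y-k_n\nabla w_n\|_0\le\|(k-k_n)\nabla y\|_0+k_{\max}\|y-w_n\|_1\to0
$$

by the dominated convergence theorem for convergence in measure. This use of dominated convergence is well known, see e.g. [9].

## 4. Discretization and convergence analysis

From now on we make the same assumptions as [8, Section 4]:

- $\Omega$ and all $\Omega_i$ are polygonal, and $u_0\in H^2(\Omega)$;
- $\{\mathcal T_h\}$, $h\to0+$, is a regular family of triangulations of $\overline\Omega$, consistent with the partitions of $\Omega$ and $\partial\Omega$.

In particular, $\overline\Gamma_D$ and $\overline\Gamma_N$ are unions of edges of each $\mathcal T_h$ and have no edge in common. Hence the set $Z=\overline\Gamma_D\cap\overline\Gamma_N$ is finite.

Let $V_h\subset V$ consist of the continuous functions which are piecewise linear on $\mathcal T_h$ and vanish on $\Gamma_D$. The piecewise linear Lagrange interpolation operator $r_h$ satisfies

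$$
\|v-r_hv\|_1\le Ch\|v\|_2\qquad\forall v\in H^2(\Omega), \tag{4.1}
$$

with $C$ independent of $h$ and $v$ [1, Chapter 3]. The discrete state is the unique solution of

$$
\begin{cases}\text{Find }u_h(k)\in r_hu_0+V_h\text{ such that}\\ a(k,u_h(k),v_h)=(f,v_h)\quad\forall v_h\in V_h.\end{cases}\tag{$\mathcal P_h(k)$}
$$

The discrete cost functional [8, (4.1)] is $J_h(k)=F(k,u_h(k),r_h\varphi)$, with $r_h$ acting on each component. It leads to the problem

$$
\begin{cases}\text{Find }k_h^*\in\mathcal U_{ad}\text{ such that}\\ J_h(k_h^*)\le J_h(k)\quad\forall k\in\mathcal U_{ad},\end{cases}\tag{$\mathbb P_h$}
$$

whose optimal pairs are the pairs $(u_h(k_h^*),k_h^*)$.

**Theorem 4.1.** *For every $h$, the minimum in $(\mathbb P_h)$ is attained.*

*Proof.* Repeat the proof of Theorem 3.1 with $u_h$, $V_h$, $J_h$ in place of $u$, $V$, $J$. □

To apply Lemma 3.1 with a varying mesh, we must approximate elements of $V$ from $V_h$. We shall use two textbook facts about bounded Lipschitz domains (see [10, Chapter 2] and [5, Section 7.4]):

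(a) $C^\infty(\overline\Omega)$ is dense in $H^1(\Omega)$. The closure $H_0^1(\Omega)$ of $C_0^\infty(\Omega)$ consists of the functions with zero trace on all of $\partial\Omega$.

(b) If $v\in H^1(\Omega)$, then $v^+=\max(v,0)\in H^1(\Omega)$ and $\nabla v^+=\chi_{\{v>0\}}\nabla v$, where $\chi$ denotes a characteristic function. The trace of $v^+$ is the positive part of the trace of $v$.

**Lemma 4.1.** *For every $v\in V$ we have $\operatorname{dist}_{H^1}(v,V_h)\to0$ as $h\to0+$.*

*Proof.* Let $X$ be the set of all $v\in V$ with this property. It is a closed subspace, since each $\operatorname{dist}_{H^1}(\cdot,V_h)$ is a seminorm bounded by $\|\cdot\|_1$. If $\phi\in C^\infty(\overline\Omega)$ vanishes on $\overline\Gamma_D$, then $r_h\phi\in V_h$, so $\phi\in X$ by (4.1). In particular, $H_0^1(\Omega)\subset X$.

Suppose first that $v\in V$ vanishes in $\Omega\cap B$ for some open set $B\supset Z$. The compact sets $\overline\Gamma_D$ and $\overline\Gamma_N\setminus B$ are disjoint, so some $\eta\in C^\infty(\mathbb R^2)$ equals $0$ on the first and $1$ on the second. Then $(1-\eta)v$ has zero trace on $\partial\Omega$ and belongs to $X$ by (a). If $\phi_j\in C^\infty(\overline\Omega)$ converge to $v$ in $H^1(\Omega)$, then also $\eta v=\lim\eta\phi_j\in X$. Thus $v\in X$.

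Now let $v\in V$ be arbitrary. Since $v=v^+-(-v)^+$, by (b) we may assume that $v\ge0$. With $R=3\operatorname{diam}\Omega$, put

$$
g(x)=\sum_{z\in Z}\log\log\frac{R}{|x-z|},\qquad d_n=\bigl(v-(n-g)^+\bigr)^+ .
$$

The function $g$ tends to $+\infty$ at each point of $Z$. It belongs to $H^1(\Omega)$ because $\int_0^{R/3}r^{-1}\log^{-2}(R/r)\,dr<\infty$. Therefore $d_n=v$ near $Z$, and $d_n\in V$ by (b). The preceding paragraph gives $v-d_n\in X$. Again by (b),

$$
|d_n|+|\nabla d_n|\le\bigl(v+|\nabla v|+|\nabla g|\bigr)\chi_{\{v+g>n\}}\quad\text{a.e. in }\Omega .
$$

Dominated convergence yields $d_n\to0$ in $H^1(\Omega)$, whence $v\in X$. □

**Lemma 4.2.** *Let $h_n\to0+$ and $k_n\to k$ in $L^\infty(\Omega)$, with $k_n,k\in\mathcal U_{ad}$. Then*

$$
u_{h_n}(k_n)\to u(k)\ \text{ in }H^1(\Omega),\qquad J_{h_n}(k_n)\to J(k).
$$

*Proof.* Let $v_n$ be the element of $V_{h_n}$ nearest to $u(k)-u_0\in V$ in $H^1(\Omega)$. By Lemma 4.1 and (4.1),

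$$
w_n:=r_{h_n}u_0+v_n\to u(k)\quad\text{in }H^1(\Omega).
$$

The function $e_n=u_{h_n}(k_n)-w_n$ lies in $V_{h_n}\subset V$, so it is a test function for both state problems:

$$
a(k_n,u_{h_n}(k_n),e_n)=(f,e_n)=a(k,u(k),e_n).
$$

Lemma 3.1 gives the first limit. The second follows from (2.3), since $r_{h_n}\varphi_i\to\varphi_i$ in $H^1(\Omega)$ by (4.1). □

We arrive at the main theorem, which is Theorem 4.2 of [8].

**Theorem 4.2.** *Under the assumptions of this section, every sequence of optimal pairs $(u_h(k_h^*),k_h^*)$ of $(\mathbb P_h)$, $h\to0+$, has a subsequence such that*

$$
k_{h_n}^*\to k^*\ \text{ in }L^\infty(\Omega),\qquad u_{h_n}(k_{h_n}^*)\to u(k^*)\ \text{ in }H^1(\Omega), \tag{4.2}
$$

*where $(u(k^*),k^*)$ is an optimal pair of $(\mathbb P)$. Moreover, every accumulation point of the sequence in $H^1(\Omega)\times L^\infty(\Omega)$ is an optimal pair of $(\mathbb P)$.*

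*Proof.* Take any subsequence along which the coefficients converge in $L^\infty(\Omega)$, say $k_{h_n}^*\to k^*$. Since $\mathcal U_{ad}$ is compact, such subsequences exist and $k^*\in\mathcal U_{ad}$. Lemma 4.2 gives (4.2). Applied also to a constant sequence $k\in\mathcal U_{ad}$, it gives

$$
J(k^*)=\lim_{n\to\infty}J_{h_n}(k_{h_n}^*)\le\lim_{n\to\infty}J_{h_n}(k)=J(k).
$$

Thus $(u(k^*),k^*)$ is optimal. Every accumulation point is the limit of a subsequence of this kind, which proves the last assertion. □

**Remark 4.1.** The support of $r_h\varphi_i$ may extend beyond $S_i$, so it is also natural to define $J_h$ by integrals over $\Omega$. Replacing $S_i$ by $\Omega$ in (2.2) affects neither $J$ nor (2.3), and the proofs apply unchanged. They also apply if a continuous function of $k$, such as a Tikhonov term, is added to $F$.

## 5. Conclusions

We have proved the existence and convergence theorems of [8] under their original assumptions. The state equations enter the proofs only through the estimate (3.2), whose bound for $\|e_n\|_1$ does not involve the unknown discrete state. This removes the need for a priori bounds, weak limits and their identification, and a separate proof of strong convergence. Only one subsequence is extracted, in a box of $\mathbb R^q$. The density theorem quoted in [8] is replaced by the direct proof of Lemma 4.1, which uses the fact that the boundary condition on a plane polygon changes at finitely many points.
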